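# A short proof of coverage of credible regions for level sets

Claude

*Autonomous unpublished manuscript*

**Abstract:** Li and Ghosal showed that, in the Gaussian white noise model on $[0,1]^d$ with $d=2$ or $3$, a trigonometric series prior yields credible regions for a level set that have nearly optimal size and frequentist coverage tending to one. We give a short, elementary proof of this theorem. It works in every dimension, which confirms their conjecture. The main step uses Parseval's identity to show that the posterior process is almost uncorrelated at randomly chosen points. We also give short proofs of their contraction theorems for the white noise and density models. For densities, the argument improves their rate to the optimal one.

**Keywords and phrases:** Level sets, credible region, coverage, posterior contraction, supremum norm.

## 1. Introduction

The level set of a function $f$ at height $c$ is $\{x:f(x)=c\}$. Such sets describe cluster boundaries and decision boundaries, so one would like to estimate them with a reliable statement of uncertainty. Mammen and Polonik [12] constructed frequentist confidence regions for level sets, and Gayraud and Rousseau [7] obtained Bayesian rates of convergence. Li and Ghosal [11] derived both contraction rates and credible regions from posterior bounds in the supremum norm.

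Our main subject is Theorem 4.1 of [11], which gives the credibility, coverage and size of these regions in the white noise model. Its proof extends a univariate argument of Ghosal [8], which in turn follows Yoo and Ghosal [17]. The difficult point is a lower bound for the radius of the credible band. In [8] and [11] it is obtained by fixing a grid and counting the frequencies at which the basis functions separate two grid points. The proofs also use chaining, Slepian's lemma, Borell's inequality and a comparison of means with medians. Several lattice sums are estimated in [11] case by case, first for $d=2$ and then for $d=3$, and the result for $d>3$ is left as a conjecture. We know of no other proof for $d\ge2$. Yang et al. [16] obtained related results for univariate regression through Gaussian approximation and comparison.

We choose the points at random instead. Let $s_n^2$ be the pointwise posterior variance. Every coefficient has posterior variance at most $1/n$, so the mean squared correlation between two uniform points is at most $1/(ns_n^2)$. This gives polynomially many almost independent values of the posterior process, and forces the radius to be at least of order $s_n\sqrt{\log n}$. A union bound shows that the posterior spread and the sampling error are at most of that order. The only Gaussian estimates needed concern a single normal variable, and one lattice sum gives the size of the region.

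The decomposition into posterior spread, sampling error and bias is that of [8, 11]. The passage from functions to level sets follows Cuevas et al. [4], and is proved again here. The factor $\sqrt{\log n}$ for random Fourier series goes back to Salem and Zygmund [14]. Splitting a white noise component off a Gaussian process is a familiar device; see, for instance, Feldheim and Feldheim [6]. The lattice sum is handled by Rankin's trick from number theory.

As a complement, we treat the two contraction theorems for which [11] supplies its own arguments, its Theorems 3.1 and 3.3. Those arguments rest on lemmas of Hoffmann et al. [10] and Castillo [2], which we do not need. The regression theorems of [11] are deduced there from [17] and Yoo et al. [18], and are not considered here.

Section 2 fixes the notation and assumptions. The contraction results are stated in Section 3, and the main theorem in Section 4. Section 5 contains the proofs, beginning with that of the main theorem, which uses neither Section 2.3 nor Section 3.

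## 2. Preliminaries

### 2.1. Notation and definitions

All signals and densities are continuous functions on $[0,1]^d$, where $d\ge1$. We write $a\lesssim b$ if $a\le Cb$ for a constant $C$ independent of $n$ and of any running indices, and $a\asymp b$ if also $b\lesssim a$. Estimates are asserted for all large $n$. The data are $\mathbb D_n$, the true function is $f_0$, and $\mathrm P_0$ and $\mathrm E_0$ refer to the true law. The Hölder space of order $\alpha$ is $\mathcal H^\alpha$.

The *credibility* of a region is its posterior probability. Its *coverage* is the $\mathrm P_0$-probability that it contains the true value. Limits of posterior probabilities are taken in $\mathrm P_0$-probability.

### 2.2. Level sets

Fix $c$ in the range of $f_0$, and let $\mathcal L_c(f)=\{x:f(x)=c\}$. We compare level sets by the Hausdorff distance $\mathrm{Haus}$ and by
$$\mathrm{Leb}(\mathcal L_c(f),\mathcal L_c(g))=\lambda(\{f\ge c\}\triangle\{g\ge c\}),$$
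where $\lambda$ is Lebesgue measure. For the latter distance, a level set is understood to carry its region $\{f\ge c\}$. The distance from a point to the empty set is infinite. We use the two assumptions of [11], in which all constants are positive.

**(A1)** $\operatorname{dist}(x,\mathcal L_{c'}(f_0))\le A_1|f_0(x)-c'|^{\nu_1}$ whenever $|c'-c|$ and $|f_0(x)-c'|$ are sufficiently small.

**(A1′)** $\lambda\{|f_0-c|<t\}\le A_2t^{\nu_2}$ for all sufficiently small $t>0$.

**Lemma 2.1.** *For all sufficiently small $t>0$, the following hold whenever $\|f-f_0\|_\infty\le t$ and $\|g-f_0\|_\infty\le t$.*

*(a) Under (A1), $\mathrm{Haus}(\mathcal L_c(f),\mathcal L_c(f_0))\le A_1t^{\nu_1}$. If $f_0$ is also Lipschitz, then $\nu_1\le1$.*

*(b) Under (A1′), $\mathrm{Leb}(\mathcal L_c(f),\mathcal L_c(g))\le A_2t^{\nu_2}$.*

### 2.3. Wavelets on $[0,1]^d$

Let $\{\Psi_{j,k}\}$ be the orthonormal tensor product basis of Cohen et al. [3], with regularity greater than $\alpha$. Level $j\ge0$ has $O(2^{jd})$ elements, and level $0$ consists of the scaling functions. We use three standard properties; see Section 4.3 of Giné and Nickl [9].

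**(W1)** $\|\sum_k|\Psi_{j,k}|\|_\infty\lesssim2^{jd/2}$ and $\int|\Psi_{j,k}|\lesssim2^{-jd/2}$.

**(W2)** If $u\in\mathcal H^\alpha$, then $|\langle u,\Psi_{j,k}\rangle|\lesssim2^{-j(\alpha+d/2)}$.

**(W3)** The span of level $0$ contains the constants. The kernel of the orthogonal projection onto the levels $j\le J$ is bounded by $C2^{Jd}$ in absolute value, and vanishes when $\|x-y\|>C2^{-J}$.

## 3. Posterior contraction rates for level sets

Let $\epsilon_n=(n/\log n)^{-\alpha/(2\alpha+d)}$, the minimax rate in the supremum norm. Both theorems in this section assert that, for some constant $C$,
$$\Pi(\|f-f_0\|_\infty>C\epsilon_n\mid\mathbb D_n)\to0.\tag{1}$$
By Lemma 2.1, (1) implies that for every $K_n\to\infty$,
$$\Pi\big(\mathrm{Haus}(\mathcal L_c(f),\mathcal L_c(f_0))>K_n\epsilon_n^{\nu_1}\mid\mathbb D_n\big)\to0\quad\text{under (A1)},$$
$$\Pi\big(\mathrm{Leb}(\mathcal L_c(f),\mathcal L_c(f_0))>K_n\epsilon_n^{\nu_2}\mid\mathbb D_n\big)\to0\quad\text{under (A1}'\text{)}.$$

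### 3.1. Signal with Gaussian white noise

We observe $Y_{j,k}=\theta_{j,k}+n^{-1/2}\varepsilon_{j,k}$, where $\theta_{j,k}=\langle f,\Psi_{j,k}\rangle$ and the errors are independent standard normal variables. Let $2^{J_n}\asymp n^{1/d}$. Under the prior, the coefficients are independent, have law $(1-w_j)\delta_0+w_jg$ for $j\le J_n$, and vanish for $j>J_n$. Here $g$ is a bounded density with $\inf_{[-L_0,L_0]}g>0$.

**Theorem 3.1.** *Suppose that $n^{-s}\le w_j\le\min\{2^{-jd(1+\tau)},1/2\}$ for some $s,\tau>0$. If $\alpha>0$, $f_0\in\mathcal H^\alpha$ and $\|f_0\|_\infty\le L_0-1$, then (1) holds.*

This contains Theorem 3.1 of [11], where $\tau>1/2$.

### 3.2. Density estimation

We observe an i.i.d. sample of size $n$ from $f_0$. Let $2^J\asymp(n/\log n)^{1/(2\alpha+d)}$, and define the prior by
$$f=\frac{e^T}{\int e^T},\qquad T=\sum_{j\le J}\sum_k\theta_{j,k}\Psi_{j,k},$$
where the variables $\theta_{j,k}/\sigma_j$ are i.i.d. with density $\varphi$. Either $\log\varphi$ is Lipschitz or $\varphi$ is standard normal.

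**Theorem 3.2.** *If $\alpha>d/2$, $f_0\in\mathcal H^\alpha$ is positive, and $\sigma_j\ge2^{-j(\alpha+d/2)}$, then (1) holds.*

**Remark 3.1.** This covers both priors in Theorem 3.3 of [11]. That theorem assumes $\alpha>d\ge2$ and gives the slower rate $(n/\log n)^{-(\alpha-d/2+\alpha/(\alpha+1))/(2\alpha+d)}$. The optimal rate and the range $\alpha>d/2$ are the two questions in Remark 6.1 of [11]. For $d=1$, see Castillo [2] and Naulet [13]. For Sobolev norms, see Dolera et al. [5].

## 4. Credible regions with assured coverage

Let $e_0=1$, and for $k\ge1$ let $e_k(x)=\sqrt2\cos(2\pi kx)$ and $e_{-k}(x)=\sqrt2\sin(2\pi kx)$. For $m\in\mathbb Z^d$, put
$$\phi_m(x)=\prod_{l=1}^de_{m_l}(x_l),\qquad h_m=\prod_{l=1}^d\max(1,|m_l|).$$
In this orthonormal basis, the white noise model for $f=\sum_m\theta_m\phi_m$ is $Y_m=\theta_m+n^{-1/2}\varepsilon_m$. The prior makes the $\theta_m$ independent $\mathrm N(0,h_m^{-\beta})$ variables, where $\beta=1+2\alpha/d$. They remain independent under the posterior, with
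$$\theta_m\mid\mathbb D_n\sim\mathrm N(nv_mY_m,v_m),\qquad v_m=\frac1{n+h_m^\beta}.\tag{2}$$

Let $\tilde f$ be the posterior mean. Fix $0<\gamma<1$, and let $R_{n,\gamma}$ be the posterior $(1-\gamma)$-quantile of $\|f-\tilde f\|_\infty$. For an inflation factor $\rho$, define
$$\begin{aligned}
\mathcal C_\gamma&=\{\mathcal L_c(f):\|f-\tilde f\|_\infty\le\rho R_{n,\gamma}\},\\
\bar{\mathcal C}_\gamma&=\{\mathcal L_c(f):\mathrm{Haus}(\mathcal L_c(f),\mathcal L_c(\tilde f))\le3A_1(\rho R_{n,\gamma})^{\nu_1}\},\\
\tilde{\mathcal C}_\gamma&=\{\mathcal L_c(f):\mathrm{Leb}(\mathcal L_c(f),\mathcal L_c(\tilde f))\le A_2(\rho R_{n,\gamma})^{\nu_2}\}.
\end{aligned}$$

**Theorem 4.1.** *Let $\alpha>d\ge1$, and suppose that the coefficients of $f_0$ satisfy*
$$\sum_mh_m^{\alpha/d}|\theta_{0,m}|<\infty.\tag{3}$$
*Put $\zeta_n=n^{-\alpha/(2\alpha+d)}(\log n)^{d/2}$. There is $\rho_0=\rho_0(\alpha,d)$ such that the following hold for each fixed $\rho\ge\rho_0$.*

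*(i) The credibility and coverage of $\mathcal C_\gamma$ tend to one.*

*(ii) Under (A1), $\mathrm P_0(\mathcal C_\gamma\subset\bar{\mathcal C}_\gamma)\to1$.*

*(iii) Under (A1), $\operatorname{diam}_{\mathrm{Haus}}(\mathcal C_\gamma)=O_{\mathrm P_0}(\zeta_n^{\nu_1})$.*

*(iv) Under (A1′), the credibility and coverage of $\tilde{\mathcal C}_\gamma$ tend to one.*

*(v) Under (A1′), $\operatorname{diam}_{\mathrm{Leb}}(\tilde{\mathcal C}_\gamma)=O(\zeta_n^{\nu_2})$.*

**Remark 4.1.** This contains all five assertions of Theorem 4.1 of [11]. The smoothness condition (10) there says that $\sum_m(\max_l|m_l|)^\alpha|\theta_{0,m}|<\infty$. It implies (3), since $h_m^{1/d}\le\max_l|m_l|$ for $m\ne0$. The constant in $\bar{\mathcal C}_\gamma$ is $6A_1$ there. The inclusion in (ii) depends only on the data, so (ii) is equivalent to the statement in [11] that its posterior probability tends to one. The basis printed in [11] retains the factor $\sqrt2$ at frequency zero. We have normalized it, which affects only constants.

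## 5. Proofs

*Proof of Lemma 2.1.* (a) If $f(x)=c$, then $|f_0(x)-c|\le t$, so $x$ is within $A_1t^{\nu_1}$ of $\mathcal L_c(f_0)$. Conversely, let $f_0(x)=c$. By (A1) there are points $x_\pm$ within $A_1t^{\nu_1}$ of $x$ such that $f_0(x_\pm)=c\pm t$. Then $f(x_-)\le c\le f(x_+)$, so $f$ takes the value $c$ on the segment $[x_-,x_+]$. Every point of this segment is within $A_1t^{\nu_1}$ of $x$, which proves the bound. If $f_0$ is Lipschitz, then $t=f_0(x_+)-f_0(x)\lesssim t^{\nu_1}$ for all small $t$, and hence $\nu_1\le1$.

(b) On $\{f\ge c\}\triangle\{g\ge c\}$, the value $c$ lies between $f$ and $g$, so $|f_0-c|\le t$. Apply (A1′) at $t'>t$ and let $t'\downarrow t$. ∎

For the main theorem, use (2) to write $f-\tilde f=Z$ under the posterior, and $\tilde f-f_0=V-\Delta$ under $\mathrm P_0$, where
$$Z=\sum_m\sqrt{v_m}\,\xi_m\phi_m,\qquad V=\sum_m\sqrt n\,v_m\varepsilon_m\phi_m,\qquad\Delta=\sum_m(1-nv_m)\theta_{0,m}\phi_m,$$
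and the $\xi_m$ are independent standard normal variables. The law of $Z$ does not depend on the data, so $R_{n,\gamma}$ is deterministic. Since $e_k^2+e_{-k}^2=2$ and $v_m$ does not depend on the signs of the $m_l$,
$$\operatorname{var}Z(x)=\sum_mv_m=:s_n^2\quad\text{for every }x.$$
Put $r_n=s_n\sqrt{\log n}$ and $N=n^{1/\beta}$. Note that $\sqrt{N/n}=N^{-\alpha/d}=n^{-\alpha/(2\alpha+d)}$.

**Proposition 5.1.** *In the setting of Theorem 4.1, there are $b,B>0$, depending only on $\alpha$ and $d$, such that:*

*(a) $N/n\lesssim s_n^2\lesssim(N/n)(\log n)^{d-1}$;*

*(b) $\|\Delta\|_\infty=o(r_n)$;*

*(c) each of $\|Z\|_\infty$ and $\|V\|_\infty$ is at most $Br_n$ with probability tending to one;*

*(d) $\|Z\|_\infty>br_n$ with probability tending to one.*

*Proof.* (a) Each index $m=(k,0,\dots,0)$ with $|k|\le N$ has $v_m\ge1/(2n)$. This gives the lower bound. For the upper bound, fix $m_2,\dots,m_d$ and let $a=\prod_{l\ge2}\max(1,|m_l|)$. For every $q\in[1,\beta]$,
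$$\sum_{m_1}v_m\le\frac3n\sum_{k\ge1}\frac1{1+(ak/N)^\beta}\lesssim\frac1n\min\{N/a,(N/a)^\beta\}\le\frac1n(N/a)^q.$$
The two terms in the minimum come from comparing the sum with an integral and from dropping the $1$ in the denominator. Summing over $m_2,\dots,m_d$ gives
$$s_n^2\lesssim\frac{N^q}n\Big(1+2\sum_{k\ge1}k^{-q}\Big)^{d-1}.$$
Take $q=1+1/\log n$. Then $N^q\le eN$ and $\sum_kk^{-q}\le1+\log n$.

(b) We have $0\le1-nv_m\le\min\{1,(h_m/N)^\beta\}\le(h_m/N)^{\alpha/d}$. By (3) and (a), $\|\Delta\|_\infty\lesssim N^{-\alpha/d}\lesssim s_n=o(r_n)$.

(c) Since $nv_m^2\le v_m$, both processes have the form $X=\sum_ma_m\xi_m\phi_m$ with $a_m^2\le v_m\le h_m^{-\beta}$. Also
$$|\phi_m(x)-\phi_m(y)|\lesssim\min\{1,h_m\|x-y\|\}\le(h_m\|x-y\|)^{1/2}.$$
Thus $|X(x)-X(y)|\lesssim H\|x-y\|^{1/2}$, where $H=\sum_mh_m^{-\alpha/d}|\xi_m|$. As $\alpha>d$, the mean of $H$ is a finite constant. In particular, the series for $X$ converges uniformly almost surely. On the grid $G=\{1/n,2/n,\dots,1\}^d$ we therefore have
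$$\|X\|_\infty\le\max_G|X|+O_{\mathrm P}(n^{-1/2}),$$
and $n^{-1/2}=o(r_n)$ by (a). Each $X(x)$ is centered normal with variance at most $s_n^2$, so
$$\mathrm P\big(\max_G|X|>\sqrt{2d+2}\,r_n\big)\le2n^dn^{-(d+1)}\to0.$$

(d) Let $\Sigma(x,y)=s_n^{-2}\sum_mv_m\phi_m(x)\phi_m(y)$ be the correlation function of $Z$. By Parseval's identity and $v_m\le1/n$,
$$\iint\Sigma(x,y)^2\,dx\,dy=s_n^{-4}\sum_mv_m^2\le\frac1{ns_n^2}.$$
Let $M=\lfloor\sqrt n\,s_n/2\rfloor$, so that $\log M\gtrsim\log n$ by (a). For independent uniform points $x_1,\dots,x_M$, the mean of $\sum_{i\ne i'}\Sigma(x_i,x_{i'})^2$ is at most $1/4$. Fix points for which this sum is at most $1/4$, and let $\Gamma=(\Sigma(x_i,x_{i'}))$. Then $\Gamma-I$ has Frobenius norm at most $1/2$, so $2\Gamma-I$ is positive semidefinite. Consequently
$$\big(\sqrt2\,Z(x_i)/s_n\big)_{i\le M}\quad\text{has the same law as}\quad(U_i+W_i)_{i\le M},$$
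where $U\sim\mathrm N(0,I)$ and $W\sim\mathrm N(0,2\Gamma-I)$ are independent.

Among intervals of a given length, the centered one has the largest standard normal probability. Conditioning on $W$ therefore gives
$$\mathrm P\Big(\|Z\|_\infty\le s_n\sqrt{\tfrac12\log M}\Big)\le\mathrm P\big(|U_1|\le\sqrt{\log M}\big)^M.$$
The right side tends to zero, because $\mathrm P(|U_1|>\sqrt{\log M})\gtrsim(M\log M)^{-1/2}$. ∎

*Proof of Theorem 4.1.* By Proposition 5.1, $br_n\le R_{n,\gamma}\le Br_n\lesssim\zeta_n$. Take $\rho\ge\rho_0:=2(B+1)/b$ and put $t=\rho R_{n,\gamma}$. Then $t\lesssim\zeta_n\to0$ and $t/2\ge(B+1)r_n$. By parts (b) and (c) of the proposition, the credibility and coverage of the ball
$$\mathbb B=\{f:\|f-\tilde f\|_\infty\le t/2\}$$
tend to one. This proves (i). From now on we work on the event $f_0\in\mathbb B$.

Assume (A1). Since $\|\nabla\phi_m\|_\infty\lesssim h_m$ and $\alpha>d$, condition (3) makes $f_0$ Lipschitz, so $\nu_1\le1$. Every $f$ with $\|f-\tilde f\|_\infty\le t$ is within $3t/2$ of $f_0$. Lemma 2.1(a) and the triangle inequality give
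$$\operatorname{diam}_{\mathrm{Haus}}(\mathcal C_\gamma)\le2A_1(3t/2)^{\nu_1}\le3A_1t^{\nu_1}.$$
As $\mathcal L_c(\tilde f)\in\mathcal C_\gamma$, this proves (ii) and (iii).

Assume (A1′). Every $f\in\mathbb B$, including $\tilde f$, is within $t$ of $f_0$. By Lemma 2.1(b), $\mathcal L_c(f)\in\tilde{\mathcal C}_\gamma$ for all $f\in\mathbb B$, which proves (iv). Finally, $\tilde{\mathcal C}_\gamma$ always has diameter at most $2A_2t^{\nu_2}$, which proves (v). ∎

This completes the proof of the main theorem. We turn to the results of Section 3.

*Proof of Theorem 3.1.* As in Hoffmann et al. [10], we show that the posterior acts as a thresholding rule. Put $t=\sqrt{(\log n)/n}$. For a coefficient with $j\le J_n$, dropping its indices, the posterior is
$$D^{-1}e^{-n(\theta-Y)^2/2}\{(1-w_j)\delta_0(d\theta)+w_jg(\theta)\,d\theta\},$$
where $D$ is the normalizing constant. There are $O(n)$ such coefficients, so with probability tending to one they all satisfy $|Y-\theta_0|\le2t$. Also $|\theta_0|\le\|f_0\|_2\le L_0-1$. On this event, integrating the continuous part over $|\theta-Y|\le n^{-1/2}$ gives $D\gtrsim n^{-s-1/2}$. Hence
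$$\Pi\big(|\theta-Y|>\sqrt{2s+5}\,t\mid\mathbb D_n\big)\le D^{-1}n^{-s-5/2}\lesssim n^{-2}.$$
Thus, with posterior probability tending to one, $|\theta-\theta_0|\lesssim t$ for all these coefficients.

Next let $a=1/(1+\tau)$. Using $D\ge e^{-nY^2/2}/2$ and $\min(1,x)\le x^a$, we get
$$\Pi(\theta\ne0\mid\mathbb D_n)\le\min\{1,Cw_jn^{-1/2}e^{nY^2/2}\}\lesssim2^{-jd}n^{-a/2}e^{anY^2/2}.$$
A Gaussian integral gives $\mathrm E_0e^{anY^2/2}=(1-a)^{-1/2}e^{n\theta_0^2/(2\tau)}$. By (W2), we can choose $J\le J_n$ with $2^J\asymp(n/\log n)^{1/(2\alpha+d)}$ such that $n\theta_0^2\le(a\tau/2)\log n$ at all levels $j>J$. Summing over those levels,
$$\mathrm E_0\Pi(\theta_{j,k}\ne0\text{ for some }j>J\text{ and some }k\mid\mathbb D_n)\lesssim J_nn^{-a/4}\to0.$$
By (W1) and (W2), with posterior probability tending to one,
$$\|f-f_0\|_\infty\lesssim2^{Jd/2}t+2^{-J\alpha}\lesssim\epsilon_n.\qquad∎$$

*Proof of Theorem 3.2.* Like Castillo [2], we translate the parameter under the posterior. We do so along $\Psi_{j,k}$ itself, rather than along an approximation to $\Psi_{j,k}/f_0$. This controls the wavelet coefficients of $f$. We then invert the map from $\log f$ to these coefficients, a step with precedents in Barron and Sheu [1] and Stone [15].

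Put $t=\sqrt{(\log n)/n}$ and $p=2^{Jd}$. Then $\sqrt p\,t\asymp2^{-J\alpha}\asymp\epsilon_n$, and $\sigma_j\gtrsim t$ for $j\le J$. Also $pt\to0$, because $\alpha>d/2$. Let $\mathcal W$ be the span of the levels $j\le J$, and let $Q$ be the orthogonal projection onto it. By (W3), $\|Qu\|_\infty\lesssim\|u\|_\infty$.

Set $a_j=1/(n\sigma_j^2)$ for the normal prior and $a_j=0$ otherwise. For $u\in\mathcal W$ define
$$S_0u=\sum_{j\le J}\sum_ka_j\langle u,\Psi_{j,k}\rangle\Psi_{j,k},\qquad Su=S_0u-\int S_0u.$$
The operator $S_0$ is symmetric and positive semidefinite, and $S_01=a_01$. Hence $S1=0$ and $\langle Su,u\rangle=\langle S_0(u-\int u),u-\int u\rangle\ge0$. Let $u_0=Q\log f_0$. Since $\log f_0\in\mathcal H^\alpha$ and $a_j\le2^{j(2\alpha+d)}/n$, properties (W1) and (W2) give $\|u_0-\log f_0\|_\infty\lesssim\epsilon_n$ and
$$\|Su\|_\infty\lesssim\sum_{j\le J}a_j\|u\|_\infty\lesssim\frac{\|u\|_\infty}{\log n},\qquad\|Su_0\|_\infty\lesssim\sum_{j\le J}a_j2^{-j\alpha}\lesssim\epsilon_n.\tag{4}$$
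Define $F:\mathcal W\to\mathcal W$ by $F(u)=Q(e^u-f_0)+Su$. For a posterior draw $f$, we have $\log f\in\mathcal W$, and we put $z=F(\log f)$.

*Step 1: $z$ is small.* Let $\pi$ be the posterior density of $\theta$, which is positive everywhere. If $\theta'$ is obtained by adding a fixed $\eta$ to $\theta_{j,k}$, then $\pi(\theta')/\pi(\theta)$ has posterior mean one. By Markov's inequality, with posterior probability $1-O(p/n)$ this ratio is at most $n$ for all $(j,k)$ and all $\eta\in\{\pm t,\pm t/\sqrt p\}$. Writing $\Psi=\Psi_{j,k}$ and $\mathbb P_n$ for the empirical measure,
$$\log\frac{\pi(\theta')}{\pi(\theta)}=n\eta\,\mathbb P_n\Psi-n\log\int fe^{\eta\Psi}-n\eta a_j\theta_{j,k}+O(1).$$
The remainder is uniformly bounded because $|\eta|/\sigma_j\lesssim1$. As $\|\eta\Psi\|_\infty\le1$, we have $\log\int fe^{\eta\Psi}\le\eta\int f\Psi+\eta^2\int f\Psi^2$. Using both signs of $\eta$ gives
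$$\Big|\int f\Psi+a_j\theta_{j,k}-\mathbb P_n\Psi\Big|\lesssim|\eta|\int f\Psi^2+\frac{t^2}{|\eta|}.\tag{5}$$

By Bernstein's inequality, $\max_{j,k}|\mathbb P_n\Psi-\int f_0\Psi|\lesssim t$ with probability tending to one. We may thus replace $\mathbb P_n\Psi$ by $\int f_0\Psi$ in (5). It then bounds the coefficients of $Q(f-f_0)+S_0T$, and $z$ is this function minus its integral. Apply (5) first with $|\eta|=t/\sqrt p$ and $\int f\Psi^2\lesssim p$, and then with $|\eta|=t$ and $\int f\Psi^2\le\|f\|_\infty$. By (W1), with posterior probability tending to one,
$$\|z\|_\infty\lesssim pt=o(1)\qquad\text{and}\qquad\|z\|_\infty\lesssim\epsilon_n(1+\|f\|_\infty).\tag{6}$$

*Step 2: inversion.* Fix $f$ satisfying (6). The map $F$ is injective, since for $u\ne v$,
$$\langle F(u)-F(v),u-v\rangle\ge\int(e^u-e^v)(u-v)>0.$$
Define $G(u)=u-Q[(F(u)-z)/f_0]$ on $\mathcal W$. Its derivative is
$$G'(u)v=Q\Big[\frac{f_0v-Q(f_0v)-Q((e^u-f_0)v)-Sv}{f_0}\Big].$$
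Let $Q(x,y)$ be the kernel of $Q$. Since $Qv=v$, property (W3) and the uniform continuity of $f_0$ give, uniformly in $x$,
$$|f_0v-Q(f_0v)|(x)=\Big|\int Q(x,y)(f_0(x)-f_0(y))v(y)\,dy\Big|\le o(1)\|v\|_\infty.$$
With (4), this shows that $G$ is $\tfrac12$-Lipschitz on the ball $\|u-u_0\|_\infty\le\delta$, for a small fixed $\delta>0$. Moreover,
$$\|G(u_0)-u_0\|_\infty\lesssim\|F(u_0)\|_\infty+\|z\|_\infty\lesssim\epsilon_n+\|z\|_\infty=o(1).$$
Hence $G$ maps the ball into itself, and has a fixed point $u$ with $\|u-u_0\|_\infty\lesssim\epsilon_n+\|z\|_\infty$.

The function $w=F(u)-z\in\mathcal W$ satisfies $Q(w/f_0)=0$. Therefore $\int w^2/f_0=0$ and $w=0$. By injectivity, $u=\log f$. In particular $\|f\|_\infty\lesssim1$, and the second bound in (6) gives $\|z\|_\infty\lesssim\epsilon_n$. Thus $\|\log f-\log f_0\|_\infty\lesssim\epsilon_n$, and (1) follows. ∎

## References

[1] A. R. Barron and C.-H. Sheu. Approximation of density functions by sequences of exponential families. *The Annals of Statistics*, 19(3):1347–1369, 1991.

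[2] I. Castillo. On Bayesian supremum norm contraction rates. *The Annals of Statistics*, 42(5):2058–2091, 2014.

[3] A. Cohen, I. Daubechies, and P. Vial. Wavelets on the interval and fast wavelet transforms. *Applied and Computational Harmonic Analysis*, 1:54–81, 1993.

[4] A. Cuevas, W. González-Manteiga, and A. Rodríguez-Casal. Plug-in estimation of general level sets. *Australian & New Zealand Journal of Statistics*, 48(1):7–19, 2006.

[5] E. Dolera, S. Favaro, and M. Giordano. Posterior contraction rates in Sobolev norms and Bayesian derivative estimation for infinite-dimensional exponential families. arXiv:2608.11130, 2026.

[6] N. D. Feldheim and O. N. Feldheim. Long gaps between sign-changes of Gaussian stationary processes. arXiv:1307.0119, 2013.

[7] G. Gayraud and J. Rousseau. Rates of convergence for a Bayesian level set estimation. *Scandinavian Journal of Statistics*, 32(4):639–660, 2005.

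[8] S. Ghosal. Discussion of "Frequentist coverage of adaptive nonparametric Bayesian credible sets". *The Annals of Statistics*, 43(4):1455–1462, 2015.

[9] E. Giné and R. Nickl. *Mathematical Foundations of Infinite-Dimensional Statistical Models*. Cambridge University Press, 2016.

[10] M. Hoffmann, J. Rousseau, and J. Schmidt-Hieber. On adaptive posterior concentration rates. *The Annals of Statistics*, 43(5):2259–2295, 2015.

[11] W. Li and S. Ghosal. Posterior contraction and credible regions for level sets. *Electronic Journal of Statistics*, 15(1), 2021. doi:10.1214/21-EJS1846.

[12] E. Mammen and W. Polonik. Confidence regions for level sets. *Journal of Multivariate Analysis*, 122:202–214, 2013.

[13] Z. Naulet. Adaptive Bayesian density estimation in sup-norm. arXiv:1805.05816, 2018.

[14] R. Salem and A. Zygmund. Some properties of trigonometric series whose terms have random signs. *Acta Mathematica*, 91:245–301, 1954.

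[15] C. J. Stone. Large-sample inference for log-spline models. *The Annals of Statistics*, 18(2):717–741, 1990.

[16] Y. Yang, A. Bhattacharya, and D. Pati. Frequentist coverage and sup-norm convergence rate in Gaussian process regression. arXiv:1708.04753, 2017.

[17] W. W. Yoo and S. Ghosal. Supremum norm posterior contraction and credible sets for nonparametric multivariate regression. *The Annals of Statistics*, 44(3):1069–1102, 2016.

[18] W. W. Yoo, V. Rivoirard, and J. Rousseau. Adaptive supremum norm posterior contraction: wavelet spike-and-slab and anisotropic Besov spaces. arXiv:1708.01909, 2017.
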